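# Almost-Sure Termination of Routing Games: Möbius Wheels and a Dichotomy for Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A routing game may oscillate under an adversarial schedule and still stabilise under a random one. We determine which routing policies guarantee such stabilisation on every network. We consider finite policies with totally ordered routes in which going round a cycle strictly worsens a route, as the loop detection of BGP ensures. For these policies there is a single forbidden pattern, the *Möbius wheel*, detectable in polynomial time. If it is absent, every network has an equilibrium, computable in polynomial time. Moreover, the better- and best-reply dynamics, sequential or concurrent, then terminate almost surely from every profile. If it is present, some network has no equilibrium, and deciding existence is NP-complete for that fixed policy. In particular, a stable paths instance with strict rankings and no dispute wheel *of odd size* has a solution, and the dynamics reach one almost surely.

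## 1 Introduction

Interdomain routing can be seen as a game played on a graph. Each network chooses a neighbour through which it sends its traffic to a target $\bot$, and revises this choice when a better path appears. Brihaye, Geeraerts, Hallet, Monmege and Quoitin [1] study the termination of the resulting dynamics through forbidden patterns in the game graph. Among their perspectives, they propose to read the dynamics as a Markov chain and to ask whether it reaches an equilibrium almost surely. This paper gives the forbidden pattern for that question.

The classical pattern is the *dispute wheel* of Griffin, Shepherd and Wilfong [10], a circular conflict between preferences. It is too coarse for random schedules. Two providers who each prefer to route through the other form a dispute wheel, but they settle as soon as one of them moves alone. Consider also the two games below, where only the listed paths are permitted.

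| Player | $\mathcal G^{\rm BAD}$ | $\mathcal G^{\rm OK}$ |
|---|---|---|
| $v_1$ | $v_1\bot\prec v_1v_3\bot$ | $v_1\bot\prec v_1v_3\bot$ |
| $v_2$ | $v_2\bot\prec v_2v_1\bot$ | $v_2\bot\prec v_2v_1\bot$ |
| $v_3$ | $v_3\bot\prec v_3v_2\bot$ | $v_3\bot\prec v_3v_2\bot\prec v_3v_2v_1\bot$ |

Both contain the same dispute wheel. The first, known as BAD GADGET, has no equilibrium. The second converges almost surely. We will see that it still does if each provider is replaced by any number of routers, connected in any way along the same provider links.

We therefore separate the *policy*, which says how routes are extended and ranked, from the *network* on which it runs. Our policies are finite, order routes totally, and make cycles strictly worsen routes (Definition 1). Every routing game of [1] yields such a policy. Our main result (Theorem 14) is that the following are equivalent:

- the policy has no Möbius wheel;
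- every network over it has an equilibrium;
- on every network over it, the four positional dynamics of [1] terminate almost surely.

Thus a policy that always admits an equilibrium always finds one. This fails for a single game, where one of two equilibria of a subnetwork may switch on a copy of $\mathcal G^{\rm BAD}$. Since existence is NP-complete for single games [10], they have no efficiently checkable exact criterion unless P = NP.

The same pattern determines computational complexity. Without a Möbius wheel, a stable routing can be computed, and its uniqueness decided, in polynomial time (Theorem 12). With one, existence is NP-complete (Theorem 13).

**Earlier work.** The conditions of Griffin *et al.* [10], Gao and Rexford [9] and Sobrinho [18] give convergence under all fair schedules. So does the exact criterion of Cittadini *et al.* [4] for safety under filtering, a notion due to Feamster *et al.* [7]. By a theorem of Sami *et al.* [17], no such condition can cover a game with two stable routings. Engelberg and Schapira [5] prove that equilibria are reachable in particular classes of routing games. Fabrikant *et al.* [6] prove this for games whose subgames all have a unique equilibrium, and show that mere existence is not enough in general. Le Roux [13] studies policies that guarantee a stronger kind of equilibrium, in which every node obtains a globally best path. To our knowledge, no exact criterion was known for the policies that guarantee a stable routing or almost-sure termination.

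The role of parity goes back to Richardson's theorem on kernels [16] and, for automata networks, to Richard's theorem on negative circuits [15]. The latter needs a linear order on the states of each node, and updates that change one node only. Here no suitable orders are given, and one move changes the routes of all the players who depend on the mover. Sections 3 and 4 deal with these two difficulties, and Section 5 draws the consequences for routing. The longer proofs are in the Appendix.

## 2 Preliminaries

**One target games.** A *one target game* (1TG) [1] is played on a finite directed graph without self-loops whose only terminal state is $\bot$. Every other state is a player. Each player $v$ has a set of *permitted* simple paths from $v$ to $\bot$, and suffixes of permitted paths are permitted. The player ranks these paths, and two of them may be tied only if they have the same next hop. All other plays are equally bad, and worse than the permitted ones. We write $\pi\prec\pi'$ when $\pi'$ is strictly preferred. A *profile* $\sigma$ chooses a successor $\sigma(v)$ for each player, and so determines the *path of* each player.

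**Game dynamics.** In a step of $\mathsf{P1}$, one player changes its successor and strictly improves its path. In $\mathsf{bP1}$, the change must be a best possible one, called a *best reply*. In $\mathsf{PC}$ and $\mathsf{bPC}$, a nonempty set of players make such changes at once, each judged against the current profile. The four dynamics have the same terminal profiles, the *equilibria*.

A dynamics *terminates almost surely* if a Markov chain giving positive probability to each of its steps reaches an equilibrium with probability 1 from every profile. As the chain is finite, this means that an equilibrium is reachable from every profile. Every step of $\mathsf{bP1}$ is a step of the other three dynamics, so its almost-sure termination implies theirs.

**Policies and networks.** We use a typed form of routing algebras [18].

**Definition 1.** A *policy* $\mathcal A$ has finitely many *types*. Each type $v$ has its own finite set $R_v$ of *routes*, totally ordered by $\prec$, with least element $\varepsilon$ ("no route"). We put $R_\bot=\{\bot\}$. The policy also has finitely many *link maps* $f:R_u\to R_v$, where $v$ is a type and $u$ is a type or $\bot$. They send $\varepsilon$ to $\varepsilon$. We require:

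- **(R)** every route other than $\varepsilon$ is obtained from $\bot$ by applying link maps;
- **(L)** if $t:R_v\to R_v$ is a composition of one or more link maps, then $t(x)\prec x$ for all $x\ne\varepsilon$.

Condition (R) only discards useless routes. In the Border Gateway Protocol (BGP), a type is an autonomous system and a route is a path with attributes. Condition (L) then holds because a system rejects the paths that already contain it. In complexity statements, policies are given by tables.

A *network over* $\mathcal A$ is a finite directed graph without self-loops whose only terminal state is $\bot$. The other states are called *routers*. Each router $r$ has a type, whose set of routes we denote by $R_r$, and a tie-breaking order on its links. Each link $(r,s)$ carries a link map $f_{rs}:R_s\to R_r$.

The route of a path to $\bot$ is obtained by composing its link maps. A simple path is permitted if its route is not $\varepsilon$. Permitted paths are ranked by route, and then by first link. This makes the network a 1TG.

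**Example 2.** Let $\mathcal G$ be a 1TG. Break its ties arbitrarily. This does not affect the dynamics, which only compare paths with different next hops. The policy $\mathcal A(\mathcal G)$ has the players as types, and the permitted paths and $\varepsilon$ as routes. For each edge $(v,u)$, it has the link map sending $\pi$ to $v\pi$ if this path is permitted, and to $\varepsilon$ otherwise. Then $\mathcal G$ is a network over $\mathcal A(\mathcal G)$.

**Vectors.** A *vector* $x$ gives a route $x_r\in R_r$ to each router, with $x_\bot=\bot$. The *offer* of a neighbour $s$ to $r$ is $f_{rs}(x_s)$, and $F_r(x)$ denotes the best offer to $r$. The router is *content* if $x_r=F_r(x)$. The vector is *stable* if all routers are content.

The *vector of a profile* $\sigma$ gives each router the route of its path, or $\varepsilon$ if that path is infinite. It is the only solution of the equations $y_r=f_{r\sigma(r)}(y_{\sigma(r)})$. Indeed, by (L):

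$$\text{if } x_r=f_{rs}(x_s)\text{ for every link }(r,s)\text{ of a cycle, then }x=\varepsilon\text{ on that cycle.}\tag{1}$$

**Lemma 3.** *Let $\sigma$ be a profile with vector $y$. Every best reply of $r$ gives it the route $F_r(y)$, and $r$ has a best reply if it is not content. If $y$ is stable, best replies lead from $\sigma$ to an equilibrium. The stable vectors are exactly the vectors of equilibria.*

*Proof.* Suppose the path of a neighbour $s$ visits $r$. Moving to $s$ closes a loop, and by (L) the offer of $s$ is $\varepsilon$ or strictly worse than $y_r$. Moving to any other neighbour gives $r$ the offer of that neighbour. Hence $r$ has a best reply exactly when $F_r(y)\neq\varepsilon$ and $r$ does not use the first link offering $F_r(y)$. The reply is to take that link. In particular, equilibria have stable vectors.

If $y$ is stable, best replies leave it unchanged, and each router moves at most once. Finally, any stable vector is the vector of the equilibrium in which each router uses its first link with a best offer. ∎

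**Announcement dynamics.** In the usual activation model of BGP, a router learns of a change only when it is activated. The states are arbitrary vectors, and activating a set of routers replaces $x_r$ by $F_r(x)$ for each of them. We call this the *announcement dynamics*. It terminates almost surely if a stable vector is reachable from every vector. It is *safe* if it converges from every vector under every schedule that activates each router infinitely often.

## 3 Möbius wheels: a forbidden pattern on policies

We follow how a difference between two routes travels through a network. Write $x\oplus c$ for the better of two routes of the same type. The map $x\mapsto x\oplus c$ is the *cap* by $c$. It describes a router that always has the alternative $c$. A *context* is a composition of caps and of link maps between types.

A *pair* is an ordered pair of distinct routes of the same type. We write $(x,y)\leadsto(x',y')$, and say that the second pair is *reachable* from the first, if some context sends $x$ to $x'$ and $y$ to $y'$. A pair is *recurrent* if it is sent to itself by a context containing at least one link map.

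**Definition 4.** A *Möbius wheel* is a context $t$ together with a pair $(a,b)$ such that $t(a)=b$ and $t(b)=a$.

The two routes travel round the wheel side by side and come back exchanged. The definition is analogous to the invertible pairs of Feder *et al.* [8]. Detecting a Möbius wheel is a reachability problem in the graph of pairs, so it takes polynomial time.

**Example 5.** In $\mathcal A(\mathcal G^{\rm BAD})$, apply the three link maps of the triangle in turn, capping each time by the direct path:
$$(v_1v_3\bot,\ v_1\bot)\mapsto(v_2\bot,\ v_2v_1\bot)\mapsto(v_3v_2\bot,\ v_3\bot)\mapsto(v_1\bot,\ v_1v_3\bot).$$
This is a Möbius wheel.

A difference between two best offers can always be traced back to one neighbour.

**Lemma 6.** *If $F_r(x)\succ F_r(y)$, there is a link $(r,s)$ such that $F_r(x)=f_{rs}(x_s)$, and such that $f_{rs}$ followed by a cap sends $(x_s,y_s)$ to $(F_r(x),F_r(y))$.*

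*Proof.* Choose a neighbour $s$ that offers $F_r(x)$ in $x$, and cap by $F_r(y)$. ∎

The next lemma says that a recurrent pair absorbs all other routes. Retractions of this kind play a similar role in tame congruence theory [11].

**Lemma 7.** *If $(a,b)$ is a recurrent pair of type $v$, some context $e:R_v\to R_v$ fixes $a$ and $b$ and takes no other value.*

*Proof.* Let $t$ fix $a$ and $b$ and contain a link map. Call the successive images of $a$ and of $b$ inside $t$ the two *tracks*. Remove from $t$ every cap that changes neither track. By (L), at least one cap remains. Each remaining cap, by $c$ say, turns one of the tracks into $c$.

Now feed any $x\in R_v$ repeatedly through $t$. If it meets a cap by $c$ while its current value is $\preceq c$, it becomes $c$, and follows one of the tracks from then on. This must happen. Otherwise only the link maps would change $x$, so by (L) it would eventually become $\varepsilon$, and would meet the next cap with that value. A sufficiently high power of $t$ is therefore as required. ∎

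**Lemma 8.** *A policy with a Möbius wheel has one whose context takes only the two exchanged values and has the form $k_\ell f_\ell\cdots k_1f_1$, where $\ell\ge1$, the $f_i$ are link maps and the $k_i$ are caps.*

*Proof.* Let $t$ exchange $a$ and $b$. It contains a link map, since caps preserve $\preceq$. So $t^2$ shows that $(a,b)$ is recurrent. With $e$ from Lemma 7, the context $te$ exchanges $a$ and $b$ and takes no other value.

Consecutive caps merge into one, and the cap by $\varepsilon$ is the identity. Hence $te=gk$, where $k$ is a cap and $g$ has the required form. Then $(kg)^3=k(te)^2g$ has that form too. It exchanges the distinct routes $k(a)$ and $k(b)$ and takes no other value. ∎

## 4 Compatibility: preorders on routes

A *compatible preorder* consists of a preorder $\sqsubseteq$ on each $R_v$ such that all contexts are monotone. It need not be related to the preferences. We write $\equiv$ for its equivalence and $\sqsubset$ for its strict part, and compare vectors coordinatewise. As a function of the route of one neighbour, $F_r$ is a link map followed by a cap. Hence $x\sqsubseteq y$ implies $F(x)\sqsubseteq F(y)$. The reverse of a compatible preorder is compatible.

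**Proposition 9.** *Suppose the policy has no Möbius wheel, and let $\Theta$ be a nonempty set of recurrent pairs. There is a compatible preorder such that:*

1. *the two routes of every pair reachable from $\Theta$ are comparable;*
2. *the two routes of some pair of $\Theta$ are not equivalent.*

*Proof.* Choose $\alpha=(a,b)\in\Theta$ such that every $\beta\in\Theta$ with $\beta\leadsto\alpha$ also satisfies $\alpha\leadsto\beta$. Put $x\sqsubseteq y$ if no context sends $y$ to $a$ and $x$ to $b$. This relation is reflexive and preserved by contexts, and $b\not\sqsubseteq a$.

For transitivity, suppose $x\not\sqsubseteq z$, so that $t(z)=a$ and $t(x)=b$ for some context $t$. Take $e$ from Lemma 7. For any $y$, either $et(y)=a$ and then $x\not\sqsubseteq y$, or $et(y)=b$ and then $y\not\sqsubseteq z$.

Finally, let $\beta\in\Theta$ and $\beta\leadsto(x,y)$. If $x$ and $y$ were incomparable, $(x,y)$ would reach both $(a,b)$ and $(b,a)$. Then $\beta\leadsto\alpha$, and so
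$$(a,b)\leadsto\beta\leadsto(x,y)\leadsto(b,a).$$
This would be a Möbius wheel. ∎

Conversely, a compatible linear order rules out Möbius wheels, since a monotone map cannot exchange two of its elements.

**Example 10.** Suppose each route other than $\varepsilon$ is red or blue, for instance according to whether it enters the target by a primary or a backup link. Suppose each link map sends a route to a route of the same colour or to $\varepsilon$, and preserves $\preceq$ within each colour. Each type may interleave the two colours in its ranking in any way.

Order $R_v$ by listing the blue routes from best to worst, then $\varepsilon$, then the red routes from worst to best. Link maps are monotone for this order. So are caps, since a cap collapses an interval onto one of its points. Hence such a policy has no Möbius wheel. This covers ranking by length within each colour. It also covers $\mathcal A(\mathcal G^{\rm OK})$, where the paths ending in $v_3\bot$ are blue and the others are red.

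We now state the central result.

**Theorem 11.** *On every network over a policy without a Möbius wheel, $\mathsf{bP1}$ terminates almost surely. Hence so do $\mathsf{P1}$, $\mathsf{PC}$ and $\mathsf{bPC}$.*

*Sketch of proof* (the full proof is in Appendix A). We argue by induction, freezing routers on their current link. Freezing is the edge deletion of the game minors of [1].

Suppose best replies cannot escape from some set of profiles, and apply Proposition 9 to the recurrent pairs seen in that set. We then try to move only upwards for $\sqsubseteq$. The obstacle is that an upward move may impose a poor route on other routers, whose repairs need not go upwards. We therefore also freeze every router whose route lies strictly above a worse route. Such a router, once released, can only move upwards. If there is no such router, (L) prevents the others from settling below their former routes or incomparably to them.

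The ascent ends when each route is equivalent to the best offer. From then on, no best reply changes any equivalence class, which contradicts Proposition 9(2). ∎

## 5 Applications to interdomain routing convergence

**Griffin *et al.*: solvability, uniqueness and safety.** These are the three basic questions of [10]. Without a Möbius wheel, all three are easy for the announcement dynamics, and the theorem of Sami *et al.* [17] that safety implies uniqueness has a converse. The proof is in Appendix B.1.

**Theorem 12.** *Consider a network over a policy without a Möbius wheel, and let $M=\sum_r(|R_r|-1)$.*

1. *From every vector, some sequence of at most $2M$ single activations leads to a stable vector. Such a sequence, and hence an equilibrium, can be computed in polynomial time.*
2. *The announcement dynamics is safe if and only if the stable vector is unique. This can be decided in polynomial time.*

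**Hardness from any Möbius wheel.** Call a network *wheel-shaped* if it consists of a directed cycle in which each router has at most one further link, and this link starts a path to $\bot$ that shares no router with the rest of the network.

**Theorem 13.** *Let $\mathcal A$ be a fixed policy with a Möbius wheel. Some wheel-shaped network over $\mathcal A$ has no equilibrium. Deciding whether a given network over $\mathcal A$ has an equilibrium is NP-complete.*

*Proof.* Membership in NP is clear. A *kernel* of a loopless digraph $D$ is a set $K$ such that a vertex is in $K$ exactly when none of its successors is. Deciding whether a kernel exists is NP-complete [2]. We may assume that $D$ has no sink, since deleting a sink together with its predecessors does not change the answer.

Take $t=k_\ell f_\ell\cdots k_1f_1$ and $(a,b)$ from Lemma 8, named so that $k_1f_1(a)\succ k_1f_1(b)$. Let $k_i$ be the cap by $c_i$. For each vertex $d$ of $D$, create routers $d_1,\dots,d_\ell$ with the following links.

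- For $i>1$, the router $d_i$ has a link to $d_{i-1}$ with map $f_i$.
- For each successor $d'$ of $d$, the router $d_1$ has a link to $d'_\ell$ with map $f_1$.
- If $c_i\ne\varepsilon$, the router $d_i$ has a path of its own to $\bot$ with route $c_i$. It exists by (R).

In a stable vector, $d_1$ holds $k_1f_1(x)$ for some route $x$, so $d_\ell$ holds $t(x)\in\{a,b\}$. This is true of every $d$. Hence $d_1$ holds $k_1f_1(a)$ if $d'_\ell$ holds $a$ for some successor $d'$, and holds $k_1f_1(b)$ otherwise. The router $d_\ell$ holds $b$ in the first case and $a$ in the second. So the vertices $d$ for which $d_\ell$ holds $a$ form a kernel.

Conversely, a kernel defines a stable vector by the same rules. By Lemma 3, this proves NP-hardness. If $D$ is a directed triangle, it has no kernel and the network is wheel-shaped. ∎

**The characterisation.** We can now collect the results.

**Theorem 14.** *For a policy $\mathcal A$ as in Definition 1, the following are equivalent, and can be decided in polynomial time.*

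1. *$\mathcal A$ has no Möbius wheel.*
2. *The dynamics $\mathsf{P1}$, $\mathsf{bP1}$, $\mathsf{PC}$, $\mathsf{bPC}$ and the announcement dynamics terminate almost surely on every network over $\mathcal A$.*
3. *One of these five dynamics terminates almost surely on every network over $\mathcal A$.*
4. *Every network over $\mathcal A$ has an equilibrium.*
5. *Every wheel-shaped network over $\mathcal A$ has an equilibrium.*

*Proof.* Theorems 11 and 12 give (1)⇒(2). The implications (2)⇒(3)⇒(4)⇒(5) are immediate, using Lemma 3. Theorem 13 gives (5)⇒(1). The test was described after Definition 4. ∎

Condition (L) cannot be dropped from this theorem, as Appendix B.2 shows.

**Odd dispute wheels.** A *dispute wheel of size $k$* in a 1TG consists of players $u_1,\dots,u_k$, not necessarily distinct, permitted paths $\pi_i$ from $u_i$, and nonempty paths $h_i$. It requires that $h_i\pi_{i+1}$ be a permitted path from $u_i$ with $\pi_i\prec h_i\pi_{i+1}$, indices being taken modulo $k$. Griffin *et al.* [10] obtain an equilibrium by forbidding all dispute wheels. It is enough to forbid those of odd size.

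This condition becomes exact when routers may filter routes. Let $\mathcal A^{\rm f}(\mathcal G)$ extend $\mathcal A(\mathcal G)$ with every map that differs from a link map only by sending more routes to $\varepsilon$.

**Corollary 15.** *Let $\mathcal G$ be a 1TG without ties between permitted paths. If $\mathcal G$ has no dispute wheel of odd size, then it has an equilibrium, and the five dynamics terminate almost surely on it. Moreover, $\mathcal G$ has no dispute wheel of odd size if and only if every network over $\mathcal A^{\rm f}(\mathcal G)$ has an equilibrium.*

*Proof.* Since $\mathcal G$ is a network over $\mathcal A^{\rm f}(\mathcal G)$, it suffices by Theorem 14 to show that this policy has a Möbius wheel exactly when $\mathcal G$ has a dispute wheel of odd size.

Given a dispute wheel, filters and a cap provide for each $i$ a context that sends $\pi_{i+1}$ to $h_i\pi_{i+1}$ and every other route to $\pi_i$. It sends $(\pi_{i+1},h_{i+1}\pi_{i+2})$ to $(h_i\pi_{i+1},\pi_i)$. If $k$ is odd, the composition of these $k$ contexts is a Möbius wheel.

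Conversely, take a Möbius wheel as in Lemma 8. Let $b_i\succ w_i$ be the two routes after the $i$-th cap, with indices modulo $\ell$. The route $b_i$ is better than the constant of that cap. It is therefore a permitted path extending $b_{i-1}$ or $w_{i-1}$ by one edge.

Call $i$ a *turn* if $b_{i+1}$ extends $w_i$, in which case $w_i$ is permitted. The better route changes track exactly at the turns, so their number is odd. If $j$ is the first turn after a turn $i$, then $w_j\prec b_j=hw_i$ for a nonempty path $h$. The paths $w_i$ at the turns, read backwards, thus form a dispute wheel of odd size. ∎

The game $\mathcal G^{\rm OK}$ has a dispute wheel of size 3. By Example 10, Theorem 11 therefore covers strictly more games than this corollary does.

## 6 Perspectives

Three questions remain. First, the proof of Theorem 11 is recursive and gives no polynomial bound on the number of best replies needed. Such a bound is proved here only for activations in the announcement dynamics. Second, without (L), loop avoidance creates further obstructions, and it would be interesting to list them. Third, our dynamics do not model message queues, and we do not know whether a single pattern governs almost-sure convergence in their presence.

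## A Appendix to Section 4

*Proof of Theorem 11.* Let $Q$ be a set of routers, thought of as frozen. A *$Q$-run* is a finite sequence of best replies by routers outside $Q$. A profile is *$Q$-settled* if all routers outside $Q$ are content. Consider the statement

> **W($Q$).** From every profile, some $Q$-run leads to a $Q$-settled profile.

By Lemma 3, it suffices to prove W($\emptyset$). Suppose it fails, and let $Q_0$ be a maximal set for which W fails. Then $Q_0$ misses some router, and W($Q$) holds for all $Q\supsetneq Q_0$.

There is a nonempty set $T$ of profiles that is closed under $Q_0$-runs, is strongly connected by them, and contains no $Q_0$-settled profile. Each router of $Q_0$ uses the same link throughout $T$. Delete its other links. This does not affect the $Q_0$-runs in $T$, and it makes the routers of $Q_0$ always content. From now on, all profiles lie in $T$ and all sets $Q$ contain $Q_0$.

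**Hand-overs.** Let $\sigma$ have vector $y$, and let $v$ be the only router outside $Q$ that is not content. Consider the path that $v$ would obtain by its best reply. Let $u$ be the last router on this path that lies outside $Q$. A *hand-over* begins as follows: if $u=v$, then $v$ makes its best reply, and if $u\ne v$, nobody moves.

In both cases $u$ now holds $F_u(y)$, and all routers on its path lie in $Q\cup\{u\}$. So $u$ keeps this route along every $(Q\cup\{u\})$-run. We *complete* the hand-over by such a run ending in a $(Q\cup\{u\})$-settled profile. The final vector $z$ satisfies

$$z_u=F_u(y),\qquad z_r=F_r(z)\quad\text{for all }r\notin Q\cup\{u\}.\tag{2}$$

**Step 1: choice of the preorder.** Let $\Theta$ be the set of recurrent pairs of the form $(y_r,z_r)$, where $r$ is a router and $y,z$ are vectors of profiles of $T$.

Applying W to $Q_0$ plus one router gives a profile of $T$ in which exactly one router is not content. From there, perform hand-overs with $Q=Q_0$ forever, completing each by W. After each of them, exactly one router is not content. Some vector occurs twice in this sequence. Let $Y$ be the set of vectors of the sequence from one occurrence to the next. By (2), for every $y\in Y$ and every router $r$, there is $y'\in Y$ with $y_r=F_r(y')$.

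By Lemma 6, every pair $(y_r,z_r)$ with $y,z\in Y$ is therefore the image of a pair of the same form under a link map followed by a cap. Going backwards until a pair repeats, we see that all these pairs are reachable from $\Theta$.

Fix a profile $\sigma^*$ of the sequence with vector $y^*\in Y$, and let $v$ be its non-content router. The pair $(y^*_v,F_v(y^*))$ equals $(F_v(y'),F_v(y^*))$ for some $y'\in Y$. By Lemma 6, it too is reachable from $\Theta$. In particular $\Theta\neq\emptyset$. Take the preorder given by Proposition 9. Reversing it if necessary, we have

$$y^*\sqsubseteq F(y^*).\tag{3}$$

**Step 2: equivalence persists.** Suppose a profile has a vector $y$ with $y_r\equiv F_r(y)$ for all $r\notin Q$. We claim that all vectors along any $Q$-run from it are equivalent to $y$.

A best reply of $r\notin Q$ replaces $y_r$ by the equivalent route $F_r(y)$. A router whose path visits $r$ receives the image of the new route under the same link maps as before. The other routers keep their routes. So the new vector $z$ satisfies $z\equiv y$, hence $F(z)\equiv F(y)$, and the claim follows by induction.

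This situation cannot occur for $Q=Q_0$. Otherwise all vectors of profiles of $T$ would be equivalent, contrary to Proposition 9(2).

**Step 3: ascending runs.** We prove the following two statements for all $Q\supseteq Q_0$, by downward induction on $Q$.

> **A($Q$).** Let $\sigma$ have vector $y$. Suppose at most one router outside $Q$ is not content, and $y_r\sqsubseteq F_r(y)$ for all $r\notin Q$. Then some $Q$-run leads from $\sigma$ to a $Q$-settled profile with vector $\sqsupseteq y$.

> **B($Q$).** Let $\sigma$ be $Q$-settled with vector $y$. Let $v\in Q\setminus Q_0$ satisfy $y_v\sqsubseteq F_v(y)$. Suppose a best reply of $v$ gives a profile $\sigma'$ in which all routers on the path of $v$ lie in $Q$. Then some $Q$-run leads from $\sigma'$ to a $Q$-settled profile with vector $\sqsupseteq y$.

Assume both statements for all proper supersets of $Q$.

*Proof of A($Q$).* If $\sigma$ is $Q$-settled, we are done. Otherwise perform a hand-over. Complete it by A($Q\cup\{u\}$) if $u\ne v$, and by B($Q\cup\{v\}$) if $u=v$. The resulting vector $z$ satisfies $z\sqsupseteq y$. By (2) and the monotonicity of $F$,
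$$F_r(y)\sqsubseteq z_r\sqsubseteq F_r(z)\qquad\text{for all }r\notin Q.$$
So the new profile again satisfies the hypothesis of A($Q$), and we repeat.

If we never reach a $Q$-settled profile, then by finiteness some repetition has $z\equiv y$. For that repetition, $y_r\sqsubseteq F_r(y)\sqsubseteq z_r\sqsubseteq y_r$ for all $r\notin Q$. By Step 2, $Q\ne Q_0$. So W($Q$) provides a $Q$-run from the profile with vector $y$ to a $Q$-settled profile. By Step 2 again, its final vector is equivalent to $y$. This proves A($Q$).

*Proof of B($Q$).* The hypothesis implies $Q\neq Q_0$. Call a router $w\notin Q$ *anchored* if some route $p\in R_w$ satisfies both $p\prec y_w$ and $p\sqsubset y_w$.

*Case 1: some router $w$ is anchored.* By B($Q\cup\{w\}$), we reach a profile with vector $z\sqsupseteq y$ in which every router outside $Q$, except possibly $w$, is content.

If $z_w\preceq p$, then capping $y_w\sqsubseteq z_w$ by $p$ would give $y_w\sqsubseteq p$, which is false. Hence $p\prec z_w$. Moreover $z_w\preceq F_w(z)$, since $z_w$ is one of the offers to $w$. We also have
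$$p\sqsubseteq y_w=F_w(y)\sqsubseteq F_w(z).$$
Capping $p\sqsubseteq F_w(z)$ by $z_w$ gives $z_w\sqsubseteq F_w(z)$. So A($Q$) applies and completes the run.

*Case 2: no router is anchored.* By W($Q$), some $Q$-run leads from $\sigma'$ to a $Q$-settled profile. Let $z$ be its vector. We show that the set $D=\{r: y_r\not\sqsubseteq z_r\}$ is empty. The path of $v$ is frozen, so $z_v=F_v(y)$ and $v\notin D$.

To each $r\in D$ we attach a link $(r,s)$.

- If $r\in Q$, then $r$ has not moved. We take its link, so that $y_r=f_{rs}(y_s)$ and $z_r=f_{rs}(z_s)$.
- If $r\notin Q$, then $r$ is content in both vectors. We take the link given by Lemma 6, so that $z_r=f_{rs}(z_s)$ whenever $z_r\succ y_r$.

In both cases, $f_{rs}$ followed by a cap (possibly by $\varepsilon$) sends $(z_s,y_s)$ to $(z_r,y_r)$. By compatibility, $s\in D$. So if $D$ is nonempty, the attached links contain a cycle $C$.

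For $r\in C$, the pair $(z_r,y_r)$ is recurrent, and thus lies in $\Theta$. Its routes are comparable by Proposition 9(1), so $z_r\sqsubset y_r$. If moreover $r\notin Q$, then $z_r\succ y_r$, because $r$ is not anchored.

It follows that $z_r=f_{rs}(z_s)$ on every link of $C$, and (1) gives $z=\varepsilon$ on $C$. Then $z_r\succ y_r$ is impossible on $C$, so $C\subseteq Q$. Now (1) also gives $y=\varepsilon$ on $C$, contradicting $C\subseteq D$. This proves B($Q$).

**Conclusion.** By (3), A($Q_0$) applies to $\sigma^*$. It yields a $Q_0$-settled profile in $T$, a contradiction. ∎

## B Appendix to Section 5

### B.1 The announcement dynamics

The proof combines two known ideas: eliminating routes that cannot be best offers, as in [3, 10], and running a monotone system first in one direction and then in the other, as in [14].

*Proof of Theorem 12.* A *box* is a product $X=\prod_rX_r$ of nonempty sets $X_r\subseteq R_r$. Its *size* is $\sum_r(|X_r|-1)$. It is *invariant* if $F_r(X)\subseteq X_r$ for all $r$, and *reduced* if equality holds for all $r$.

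Let $X$ be a reduced box of positive size. By Lemma 6, every pair inside some $X_r$ is the image of a pair inside some $X_s$ under a link map followed by a cap. So all these pairs are reachable from the recurrent ones among them. Proposition 9 then gives a compatible preorder that is total on every $X_r$ and has at least two classes on some $X_r$.

*Part 1.* We show by induction on $m$ that, from any vector $x$ of an invariant box $X$ of size $m$, at most $2m$ activations lead to a stable vector in $X$. The case $m=0$ is clear.

If $F_r(X)\neq X_r$ for some $r$, activate $r$ and replace $X_r$ by $F_r(X)$. The new box is invariant and smaller, and it contains the new vector.

Otherwise take the preorder above. Let $h_r+1$ be its number of classes on $X_r$, and let $h=\sum_rh_r\geq1$.

- While some router has $x_r\sqsubset F_r(x)$, activate it. After at most $h$ activations, $F(x)\sqsubseteq x$.
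- Then, while some router has $F_r(x)\sqsubset x_r$, activate it. By monotonicity, this preserves $F(x)\sqsubseteq x$. After at most $h$ more activations, $F(x)\equiv x$.

The box $\{x'\in X:x'\equiv x\}$ is now invariant and has size at most $m-h$. This completes the induction. Starting from the full box gives the bound $2M$.

All steps take polynomial time. The preorder is computed by reachability between pairs. To compute $F_r(X)$, take the worst possible offer on each link of $r$, and let $c$ be the best of these. Then $F_r(X)$ consists of the possible offers that are $\succeq c$.

*Part 2.* Start from the full box, and replace sets $X_r$ by $F_r(X)$ until the box is reduced. No stable vector is ever removed. Under any schedule that activates every router infinitely often, the dynamics enters each successive box and stays in it. So if the final box $X$ is a single point, the dynamics is safe and the stable vector is unique.

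Otherwise take the preorder above, and let $X^+$ be the product of the top classes of the $X_r$. If $x\in X^+$, then $F_r(x)\sqsupseteq F_r(x')$ for all $x'\in X$. Since $F_r(X)=X_r$, the box $X^+$ is invariant. The same holds for the product $X^-$ of the bottom classes. These two boxes are disjoint, and each contains a stable vector by Part 1.

We conclude with Theorem 1 of Jaggard *et al.* [12], which generalises [17]. In the case we need, it states the following: if each $F_r$ is independent of $x_r$ and $F$ has two fixed points, then from some vector, some schedule that activates every router infinitely often fails to converge. Hence the dynamics is not safe. Both properties are therefore equivalent to $X$ being a single point. ∎

### B.2 An example related to Theorem 14

We describe a policy that satisfies all of Definition 1 except (L), has no Möbius wheel, and admits a network without equilibrium.

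There are six routers $a,a_1,a_2,b,b_1,b_2$, each of its own type. Besides $\varepsilon$, the routes of $a$ and $b$ are $1\prec2\prec3$, and those of the other routers are $1\prec2$. Each router has a direct link to $\bot$, which offers the route 1 and wins ties. The remaining links are the four below, together with the four obtained by exchanging the letters $a$ and $b$.

| Link | Map |
|---|---|
| $(a,b)$ | $1,2,3\mapsto2$ |
| $(a_1,b)$ | $1\mapsto2$ and $2,3\mapsto1$ |
| $(a_2,a_1)$ | $1\mapsto2$ and $2\mapsto1$ |
| $(a,a_2)$ | $1\mapsto3$ and $2\mapsto1$ |

No context sends a route other than $\varepsilon$ to $\varepsilon$, so a Möbius wheel cannot involve $\varepsilon$. On the other routes, the maps of $(a,b)$ and $(b,a)$ are constant. The remaining six maps reverse the preference order and form a cycle of even length. Order the routes along this cycle alternately by preference and against it. All contexts are then monotone, so there is no Möbius wheel.

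Suppose there is an equilibrium. Every router has a finite path, and it holds the route 1 only through its direct link. If $b$ holds 1, then $a_1$ holds 2, $a_2$ holds 1, and $a$ holds 3 along the path $a\,a_2\bot$. But then $b$ can improve by moving to $a$. So $b$ does not hold 1. Consequently $a_1$ holds 1, $a_2$ holds 2, and $a$ is not offered 3.

By symmetry, neither $a$ nor $b$ holds 1 or 3. Both therefore hold 2, each through the other. This is a loop, a contradiction.
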